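# A Short Proof of the Robustness of Network Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Maximal Correlation (NMC) measures nonlinear dependence among random variables placed on a graph. Feizi, Makhdoumi, Duffy, Kellis and Médard showed that, on finite alphabets, it is stable under perturbations of the distribution and its sample version converges exponentially fast. Here, we prove this by differentiating one Pearson correlation coefficient and applying Hoeffding's inequality. The proof improves both of their bounds, and the new perturbation bound is tight up to a constant factor. We also examine their theorems on jointly Gaussian variables. These are false as printed. We give counterexamples and a short proof of a corrected statement.

## 1 Introduction

A measure of association is useful in data analysis only if it can be estimated from samples. This needs proof when the measure searches over all transformations of the variables, as NMC does [1, 2].

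Reference [1] does not designate a main theorem. Apart from reformulations and algorithms, it makes two principal claims. The first is that NMC is robust for every graph and every distribution on finite alphabets [1, Theorems 4 and 5]. We take this as the main theorem and prove it at full strength, including the constants. The second is that, under certain row-sum conditions, linear transformations are optimal for Gaussian variables and recover their graphical model [1, Theorems 9 and 11]. That claim is false, so we prove it under a different hypothesis. All theorem numbers and corrections refer to the technical report [1], not to its revision [2].

The robustness proof in [1] works with normalized joint distribution matrices. In those coordinates, both the objective and the feasible set depend on the distribution. The proof therefore needs a perturbation lemma for products involving inverse square roots of matrices. It must also project an optimizer onto the new feasible set, renormalize it, and bound the resulting errors.

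In this paper, we write NMC as a maximum of sums of Pearson correlations over all nonconstant functions. This feasible set does not depend on the distribution, so all of the steps above disappear. What remains is to bound one scalar derivative.

The ingredients have precedents. The derivative is the classical influence function of the correlation coefficient [3], whose analogue for canonical correlations is studied in [4]. For two variables, Kamath and Anantharam [5] hold the transformations fixed to prove lower semicontinuity of maximal correlation, and Yu, Li and Chen [6, Lemma 3] give a total variation bound. Our passage from continuity to sampling follows the plan of [1]. Our contribution is to bound the influence function uniformly over all transformations, which gives the network theorem directly.

For Gaussian variables, we combine Lancaster's Hermite expansion [7] with Schur products. Feizi and Tse [8] and Guo and Zhang [9] used this combination for eigenvalue objectives.

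## 2 Network Maximal Correlation

This section fixes notation and gives the form of the optimization that we use.

### 2.1 Notation

Let $G=(V,E)$ be a graph on $\{1,\dots,n\}$, directed or not, without self-loops. Isolated nodes play no role and are discarded. Node $i$ carries a random variable $X_i$. For a joint distribution $P$, we write $P_i$ and $P_{ij}$ for its marginals.

Outside the Gaussian results, $X_i$ takes values in an alphabet $\mathcal X_i$ with $2\le|\mathcal X_i|\le D$. We set
$$\delta(P)=\min_i\min_{x\in\mathcal X_i}P_i(x).$$
The norm $\|\cdot\|_\infty$ is the largest absolute entry. Reading it as the largest absolute row sum would only strengthen the hypothesis of Theorem 1.

### 2.2 Definition and General Properties

**Definition 1 ([1])** The NMC of $P$ over $G$ is
$$\rho_G(P)=\sup_{\phi_1,\dots,\phi_n}\sum_{(i,j)\in E}\mathbb E_P[\phi_i(X_i)\phi_j(X_j)],$$
where each $\phi_i(X_i)$ has mean zero and variance one under $P$.

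If $\delta(P)>0$, every nonconstant function on $\mathcal X_i$ has positive variance. Standardizing it does not change its Pearson correlations. Hence
$$\rho_G(P)=\sup_{\phi_1,\dots,\phi_n\text{ nonconstant}}\ \sum_{(i,j)\in E}\operatorname{cor}_P\big(\phi_i(X_i),\phi_j(X_j)\big).\tag{2.1}$$

## 3 Statistical Properties of NMC

This section states the two parts of the main theorem and compares them with [1].

### 3.1 Continuity of NMC

**Theorem 1** *Suppose $\delta(P),\delta(\tilde P)\ge\delta>0$ and $\|P_{ij}-\tilde P_{ij}\|_\infty\le\epsilon$ for all $(i,j)\in E$. Then*
$$|\rho_G(P)-\rho_G(\tilde P)|\le\frac{2|E|D\epsilon}{\delta}.$$

**Proof** See Section 6.1. ∎

Since $\delta\le1\le D$, this implies the bound $6|E|D^{3/2}\epsilon/\delta^2$ of [1, Theorem 4]. For a single edge, it also implies the bound $2D^{3/2}\epsilon/\delta^2$ of [1, Theorem 1], which has a separate proof there.

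**Example 1 (Tightness)** Let $G$ be simple and undirected, let $D\ge3$ be odd, and let $\delta\le1/D$ and $\epsilon\le\delta^2/|E|$. Let $p$ give mass $\delta$ to each of $D-1$ symbols and the remaining mass to the last one. Let $\sigma$ equal $1$ on half of the first $D-1$ symbols, $-1$ on the other half, and $0$ on the last. Take
$$P(x)=\prod_i p(x_i),\qquad \tilde P(x)=P(x)\Big(1+\frac{\epsilon}{\delta^2}\sum_{(i,j)\in E}\sigma(x_i)\sigma(x_j)\Big).$$
The node marginals agree, and the edge marginals differ by $\epsilon\sigma(x_i)\sigma(x_j)$. We have $\rho_G(P)=0$, while $\phi_i=\sigma$ in (2.1) gives $\rho_G(\tilde P)\ge|E|(D-1)\epsilon/\delta$. Thus Theorem 1 is tight within a factor of three.

### 3.2 Sample NMC

Let $P^{(m)}$ be the empirical distribution of $m$ independent samples from $P$. If some variable is constant in the sample, Definition 1 has no feasible point. In that case, give $\rho_G(P^{(m)})$ any value in $[-|E|,|E|]$.

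**Theorem 2** *Let $\delta=\delta(P)>0$. For every $\epsilon>0$,*
$$\mathbb P\big[|\rho_G(P^{(m)})-\rho_G(P)|>\epsilon\big]\le2|E|D^2\exp\Big(-\frac{m\epsilon^2\delta^2}{8|E|^2D^2}\Big).$$

**Proof** See Section 6.2. ∎

This probability is therefore at most $\eta\in(0,1)$ once
$$m\ge\frac{8|E|^2D^2}{\epsilon^2\delta^2}\log\frac{2|E|D^2}{\eta}.\tag{3.1}$$
The hypothesis of [1, Theorem 5] is
$$m\ge\frac{24|E|^2D^3}{\epsilon^2\delta^2}\log\frac{8\max\{|V|,|E|\}}{\eta}.$$
It implies (3.1), because $2|E|D^2/\eta\le(8|E|/\eta)^D$. So that theorem follows as printed.

## 4 NMC and Gaussian Graphical Models

This section is independent of the main theorem. Let $X_1,\dots,X_n$ be jointly Gaussian with zero means, unit variances and correlation matrix $\Sigma=(\rho_{ij})$. Let $G$ be complete, with each pair counted once.

Let $h_1(x)=x$, $h_2(x)=(x^2-1)/\sqrt2$, and so on, be the orthonormal Hermite polynomials. We use the following classical fact [7]. Feasible functions have expansions $\phi_i=\sum_{k\ge1}a_{ik}h_k$ with $\sum_k a_{ik}^2=1$, and
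$$\mathbb E[\phi_i(X_i)\phi_j(X_j)]=\sum_{k\ge1}a_{ik}a_{jk}\rho_{ij}^k.\tag{4.1}$$

For signs $s\in\{-1,1\}^n$, [1, Theorem 9] asserts that $\phi_i=s_ih_1$ is optimal if, for every $i$,
$$\sum_{j\ne i}(1-s_is_j)\rho_{ij}\ge0\qquad\text{and}\qquad\sum_{j\ne i}s_is_j\rho_{ij}\ge\sum_{j\ne i}\rho_{ij}^2.\tag{4.2}$$
This fails even when $s$ is a best choice of signs.

**Example 2** Place nodes $0,\dots,4$ around a pentagon. Set $\rho_{ij}=2/5$ on its sides and $\rho_{ij}=-1/5$ on its diagonals. The eigenvalues of $\Sigma$ are $7/5$ and $(9\pm3\sqrt5)/10$, all positive. With $s=\mathbf 1$, both conditions in (4.2) hold with equality, and the objective equals $1$.

Flipping one sign, two adjacent signs, or two nonadjacent signs gives $1/5$, $1$, or $-7/5$, respectively. Up to a global flip these are all the cases, so the best linear value is $1$. Now take
$$\phi_0=h_2,\qquad \phi_1=\phi_2=\tfrac{\sqrt3}{2}h_1+\tfrac12h_2,\qquad \phi_3=\phi_4=-\tfrac{\sqrt3}{2}h_1+\tfrac12h_2.$$
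By (4.1), the objective is $\frac34\cdot1+\frac12\cdot\frac25+\frac14\cdot\frac35=\frac{11}{10}>1$.

The error in [1] lies in the use of Gershgorin's theorem, which requires sums of absolute values where (4.2) has signed sums. The consequence for graphical models [1, Theorem 11] also fails.

**Proposition 1** *There is a nonsingular Gaussian vector satisfying (4.2) with $s=\mathbf 1$, and an NMC optimizer for it, with the following property. The inverse covariance matrix of the transformed variables vanishes at some pair $(i,j)$, although $X_i$ and $X_j$ are dependent given the other variables.*

To correct both statements, define the matrix $L_s$ by
$$L_s(i,i)=\lambda_i=\sum_{j\ne i}s_is_j\rho_{ij},\qquad L_s(i,j)=-\rho_{ij}\quad(i\ne j).$$

**Theorem 3** *Suppose $L_s\succeq0$.*

*(a) The functions $\phi_i=s_ih_1$ attain the NMC.*

*(b) Suppose also that $\Sigma$ is nonsingular, and let $Y_i=f_i(X_i)$ for continuous bijections $f_i:\mathbb R\to\mathbb R$. Let $\Lambda$ be the covariance matrix of the transformed variables under any NMC optimizer for $Y$. Then, for $i\ne j$, $\Lambda^{-1}(i,j)=0$ if and only if $Y_i$ and $Y_j$ are independent given the other variables.*

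**Proof** Proposition 1 is proved in Section 6.3 and Theorem 3 in Section 6.4. ∎

The hypothesis $L_s\succeq0$ is the usual dual certificate for the semidefinite relaxation of Max-Cut [10]. Up to a factor of two, $L_s$ is the first diagonal block of the matrix that [1, (10.31)] needs to be positive semidefinite. Theorem 3 therefore covers every instance in which the certificate of [1] is valid, and it shows that the other blocks need no checking.

## 5 Conclusion

The robustness of NMC reduces to a derivative bound for one correlation coefficient, because the optimization can be posed over a set that does not depend on the distribution. This proves [1, Theorems 4 and 5] with better dependence on the alphabet size, and improves the dependence of the perturbation bound on $\delta$ as well. For Gaussian variables, the row-sum conditions of [1] are insufficient, but one semidefinite condition restores both conclusions.

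## 6 Proofs

Sections 6.1 and 6.2 contain the entire proof of the main theorem.

### 6.1 Proof of Theorem 1

Fix an edge $(i,j)$ and nonconstant functions $f$ on $\mathcal X_i$ and $g$ on $\mathcal X_j$. For $0\le t\le1$, put
$$P^t=(1-t)P+t\tilde P,\qquad \Delta=\tilde P_{ij}-P_{ij},\qquad r(t)=\operatorname{cor}_{P^t}\big(f(X_i),g(X_j)\big).$$
Since $\delta(P^t)\ge\delta$, both variances are positive and $r$ is differentiable.

Fix $t$. Shifting or positively rescaling $f$ and $g$ leaves the whole function $r$ unchanged. We may therefore assume that both have mean zero and variance one at this $t$. A product of two means then has derivative zero at $t$. So the covariance and the two variances have derivatives $\sum\Delta fg$, $\sum\Delta f^2$ and $\sum\Delta g^2$, and the quotient rule gives
$$r'(t)=\sum_{x,y}\Delta(x,y)\Big(f(x)g(y)-r(t)\,\frac{f(x)^2+g(y)^2}{2}\Big).$$
Unit variance gives $\sum_x f(x)^2\le1/\delta$ and $\sum_y g(y)^2\le1/\delta$. Using $|fg|\le(f^2+g^2)/2$ and $|r|\le1$, we obtain
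$$|r'(t)|\le\epsilon\sum_{x,y}\big(f(x)^2+g(y)^2\big)\le\frac{2D\epsilon}{\delta}.$$

Hence $|r(1)-r(0)|\le2D\epsilon/\delta$. Summing over edges, the objectives in (2.1) for $P$ and $\tilde P$ differ by at most $2|E|D\epsilon/\delta$ at every feasible point. So do their suprema. ∎

### 6.2 Proof of Theorem 2

Both NMC values lie in $[-|E|,|E|]$, so we may assume $\epsilon<2|E|$. Put $\gamma=\epsilon\delta/(4|E|D)$, so that $D\gamma<\delta/2$.

By Hoeffding's inequality [11], the frequency of an event in $m$ independent trials differs from its probability by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$. The edge marginals have at most $|E|D^2$ entries in total. Thus, except with probability at most $2|E|D^2e^{-2m\gamma^2}$, every edge satisfies $\|P^{(m)}_{ij}-P_{ij}\|_\infty\le\gamma$.

On that event $\delta(P^{(m)})\ge\delta-D\gamma\ge\delta/2$, and Theorem 1 gives
$$|\rho_G(P^{(m)})-\rho_G(P)|\le\frac{2|E|D\gamma}{\delta/2}=\epsilon.\qquad∎$$

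### 6.3 Proof of Proposition 1

**The distribution.** Let $k=10^5$, $c\in[3/k,1/10]$ and $w=1-2c$. Take a node $0$ and two blocks $A$ and $B$ of $k$ nodes each. The correlation is $w$ within a block, $-c$ between blocks, and $1/2$ between node $0$ and every other node.

The matrix $\Sigma$ has eigenvalue $2c$ on zero-sum vectors supported in one block, and eigenvalue $1+(k-1)w+kc$ on $\mathbf 1_A-\mathbf 1_B$. On the remaining plane it has positive trace and determinant
$$1+(k-1)w-kc-k/2\ge k(1/2-3c)>0.$$
Thus $\Sigma\succ0$. Condition (4.2) holds for $s=\mathbf 1$, since $1/2\ge1/4$ and $(k-1)w(1-w)\ge1.6(k-1)c\ge kc(1+c)$.

**An optimizer.** Write $a_i=a_{i1}$ and $b_i=\sqrt{1-a_i^2}$. By (4.1) and the Cauchy–Schwarz inequality, the objective is at most
$$F=\sum_{i<j}\big(\rho_{ij}a_ia_j+\rho_{ij}^2b_ib_j\big),$$
with equality for $\phi_i=a_ih_1+b_ih_2$. It suffices to maximize $F$.

Let $S_a$ and $S_b$ be the sums of the $a_i$ and $b_i$ over one block. The pairs inside that block contribute
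$$\tfrac12\Big(wS_a^2+w^2S_b^2-kw^2-w(1-w)\sum a_i^2\Big).$$
The rest of $F$ depends on the block only through $S_a$ and $S_b$, and is nondecreasing in $S_b$. Averaging the $a_i$ over the block preserves $S_a$, does not decrease $S_b$, and does not increase $\sum a_i^2$. We may therefore assume constant values $(a_A,b_A)$ and $(a_B,b_B)$ on the blocks.

Put
$$x=a_A+a_B,\quad d=a_A-a_B,\quad y=b_A+b_B,\quad z=b_A-b_B,\quad \beta=\tfrac12\sqrt{y^2+z^2}.$$
Then $xd=-yz$ and $x^2+d^2+4\beta^2=4$. Also $-a_Aa_B=1-\beta^2-x^2/2$ and $b_Ab_B\le\beta^2$. Applying Cauchy–Schwarz to the terms containing node $0$, we get
$$F-C\le-K\beta^2-\tfrac12k^2cx^2+\tfrac k2\sqrt{x^2+y^2/4},$$
where
$$C=k(k-1)w+k^2c,\qquad K=k(k-1)w(1-w)+k^2c(1-c)\in[k^2c/2,\ 3k^2c].$$
There are two cases.

- If $|d|\le2y$, then $4\le x^2+20\beta^2$, so $u=\sqrt{x^2+\beta^2}\ge1/\sqrt5$. Since $kc\ge3$, we have $F-C\le\frac12ku(1-kcu)<0$.
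- If $|d|>2y$, then $|x|\le|z|/2$. Hence $F-C\le-K\beta^2+k\beta/2\le k^2/(16K)$.

The value $k^2/(16K)$ is attained by
$$\phi_0=h_2,\qquad \phi_i=\pm\sqrt{1-\beta^2}\,h_1+\beta h_2,\qquad \beta=\frac{k}{4K}\in\Big[\frac1{12kc},\frac1{2kc}\Big],$$
with the plus sign on $A$ and the minus sign on $B$. These functions are therefore optimal. Their covariance matrix $\Lambda$ is nonsingular, because $X$ has a positive density and the $\phi_i$ are nonconstant polynomials in distinct variables.

**The choice of $c$.** In the Schur complement of node $0$ in $\Lambda$, every entry in $A\times B$ equals
$$q(c)=c(1-\beta^2)+c^2\beta^2-\beta^2/16.$$
At $c=3/k$ we have $\beta\ge1/36$, so $q\le3/k-1/20736<0$. At $c=1/10$ we have $\beta\le5/k$, so $q>0$. By continuity, $q(c)=0$ for some $c$.

For this $c$ the Schur complement is block diagonal, so $\Lambda^{-1}$ vanishes on $A\times B$. The corresponding Schur complement in $\Sigma$ has entries $-c-1/4\ne0$ on $A\times B$. So $\Sigma^{-1}(i,j)\ne0$ for some $(i,j)\in A\times B$. Two coordinates of a nonsingular Gaussian vector are independent given the others exactly when their entry of $\Sigma^{-1}$ is zero [12]. This pair is therefore conditionally dependent. ∎

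### 6.4 Proof of Theorem 3

Let $\circ$ denote the entrywise product, with $\Sigma^{\circ0}$ the all-ones matrix. The Schur product theorem states that entrywise products of positive semidefinite matrices are positive semidefinite [13].

(a) For any feasible functions, put $\mathbf a_k=(a_{1k},\dots,a_{nk})^T$. By (4.1) and $\sum_k a_{ik}^2=1$,
$$2\sum_{i<j}\Big(s_is_j\rho_{ij}-\mathbb E[\phi_i(X_i)\phi_j(X_j)]\Big)=\sum_{k\ge1}\mathbf a_k^T\big(L_s\circ\Sigma^{\circ(k-1)}\big)\mathbf a_k\ge0.\tag{6.1}$$

(b) The variables $X_i$ and $Y_i$ generate the same $\sigma$-algebra. So $X$ and $Y$ have the same feasible transformed variables and the same conditional independences, and we may work with $X$.

Choose $\mu>0$ with $\Sigma\succeq\mu I$. For $k\ge2$, the matrix $L_s\circ\Sigma^{\circ(k-2)}\circ(\Sigma-\mu I)$ is positive semidefinite. Hence the $k$-th term of (6.1) is at least $\mu\sum_i\lambda_ia_{ik}^2$. At an optimizer every term vanishes, so $\phi_i=\pm h_1$ whenever $\lambda_i>0$. If $\lambda_i=0$, then $L_s\succeq0$ forces row $i$ of $L_s$ to vanish, so $X_i$ is independent of the other variables.

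It follows that $\Lambda=T\Sigma T$ for a diagonal sign matrix $T$. Thus $\Lambda^{-1}$ has the same zeros as $\Sigma^{-1}$, and these are exactly the conditionally independent pairs [12]. ∎
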